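# A Trichotomy for Metric Design in Adaptive Variable-Metric Projection Algorithms

Claude

*Autonomous unpublished manuscript*

**Abstract.** We ask how far the guarantees of the variable-metric adaptive projected subgradient method (V-APSM) can be improved by designing the metric. The inverse metrics lie in a prescribed linear space of $N\times N$ matrices, the costs eventually have a common zero, and the step sizes stay away from 0 and 2. The answer depends on one invariant of the space, its *planar rank* $\nu\in\{1,2,3\}$. If $\nu=1$, as happens whenever the space has dimension below $N$, a single noiseless input sequence prevents convergence for every choice of metrics. If $\nu\ge2$, as for diagonal metrics, a rule with arbitrarily small fluctuations makes the iterates converge without any interior-point condition. For the unconstrained method with uniformly bounded eigenvalue spread, summable residuals can be guaranteed if and only if $\nu=3$. This is the phase retrieval property, which requires dimension $2N-O(\log N)$. For unstructured metrics of given spread and unit step size, we also find the exact minimax total residual of noiseless linear filtering. The lower bounds allow arbitrary input vectors.

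## 1. Introduction

The adaptive projected subgradient method [1] extends the normalized least mean square (NLMS) algorithm to sequences of convex costs. Yukawa and Yamada [2] allowed its metric to vary. Their V-APSM covers the transform-domain (TDAF), LMS-Newton and quasi-Newton (LNAF/QNAF), proportionate (PAF), and Krylov-proportionate (KPAF) adaptive filters. Under small metric-fluctuations, their analysis gives square-summable residuals. It also gives convergence of the iterates, provided that a set of common minimizers has a relative interior with respect to a hyperplane.

These are the guarantees already available for a constant metric. The hyperplane condition is moreover restrictive: in noiseless system identification, it forces the input vectors to be eventually collinear. Later theory retains conditions of this kind. Combettes and Vũ [3] allow summable metric changes, and obtain convergence from an interior point or from information that the iterates approach the target set. For a constant metric, codimension one suffices and codimension two does not [1, 4]. Horizon-independent bounds are known for other algorithms, in nested convex body chasing [5] and, with a variable metric, in online inverse optimization [6]. Those bounds do not say what can be achieved by projections with a prescribed metric structure.

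Our aim is to decide, for every linear family of inverse metrics, whether some design in the family improves on [2]. We know of no earlier classification of this kind.

First, we show that the hyperplane condition can be removed exactly when the quadratic forms of the family have no common nonzero complex root. The least possible dimension of such a family is $N$, attained by diagonal metrics. Second, for the unconstrained method with bounded eigenvalue spread, we show that square summability can be improved exactly when the family does phase retrieval. It then improves to summability. Third, we solve the resulting minimax problem for noiseless linear filtering with unstructured metrics and unit step size.

Several ingredients are borrowed. Slow rotation is the standard obstruction for a constant metric [1, 4]. Our first rule uses hysteresis switching [7] and a product-space lifting in the spirit of [8]. Our second rule uses the Steiner point as in [5]. Tilting a projection and revealing a target one coordinate at a time are ideas from convex body chasing [9]. The dimension bounds for phase retrieval come from [10, 11].

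Section 2 reviews V-APSM, and Section 3 introduces the planar rank and the two rules. Section 4 states the results, Section 5 applies them to existing filters, and Section 6 concludes. The proofs are in the appendices.

## 2. V-APSM and the Metric Design Problem

Let $N\ge2$. We write $\|\cdot\|$ for the Euclidean and spectral norms, $\|\cdot\|_F$ for the Frobenius norm, and $\|\mathbf x\|_{\mathbf G}^2:=\mathbf x^T\mathbf G\mathbf x$. The metric at time $k$ is $\mathbf G_k\succ0$, and $\mathbf A_k:=\mathbf G_k^{-1}$. The *spread* of a metric is the ratio of its largest and smallest eigenvalues.

### 2.1. A Brief Review of V-APSM

Let $\varphi_k:\mathbb R^N\to[0,\infty)$ be convex, and let $\mathbf g_k$ be a Euclidean subgradient at the iterate $\mathbf h_k$. If $\mathbf g_k\ne\mathbf 0$, put $\mathbf n_k:=\mathbf g_k/\|\mathbf g_k\|$ and define the *residual* $\rho_k:=\varphi_k(\mathbf h_k)/\|\mathbf g_k\|$. Otherwise put $\rho_k:=0$ and let $\mathbf n_k$ be any unit vector.

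**Scheme 1** (*V-APSM [2]*). Given $\mathbf h_0$, generate

$$\mathbf h_{k+1}:=T_k\Big[\mathbf h_k-\lambda_k\rho_k\frac{\mathbf A_k\mathbf n_k}{\mathbf n_k^T\mathbf A_k\mathbf n_k}\Big].\tag{1}$$

Here $T_k$ is the $\mathbf G_k$-projection onto a closed convex set $\mathfrak K$. More generally, it may be any mapping with range and fixed point set $\mathfrak K$ that is $\eta$-attracting nonexpansive in the $\mathbf G_k$-metric, for a fixed $\eta>0$. The scheme is *unconstrained* if $T_k$ is the identity.

**Assumption 1.** (a) For some $K_0$, the set $\Omega:=\{\mathbf z\in\mathfrak K:\varphi_k(\mathbf z)=0\ \forall k\ge K_0\}$ is nonempty.

(b) For a fixed $\alpha\in(0,1]$, all step sizes $\lambda_k$ lie in $[\alpha,2-\alpha]$.

This assumption is in force throughout.

**Fact 1** ([2, Proposition 1]). There is $c_0>0$ such that, for all $\mathbf z\in\Omega$ and $k\ge K_0$,

$$\|\mathbf h_k-\mathbf z\|_{\mathbf G_k}^2-\|\mathbf h_{k+1}-\mathbf z\|_{\mathbf G_k}^2\ge c_0\max\Big\{\|\mathbf h_{k+1}-\mathbf h_k\|_{\mathbf G_k}^2,\ \frac{\rho_k^2}{\|\mathbf A_k\|}\Big\}.\tag{2}$$

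**Example 1** (*Noiseless linear filtering*). The data are nonzero inputs $\mathbf u_k$ and outputs $\mathbf u_k^T\mathbf h^*$. Let $\varphi_k$ be the distance to the hyperplane $\{\mathbf h:\mathbf u_k^T\mathbf h=\mathbf u_k^T\mathbf h^*\}$. With $e_k:=\mathbf u_k^T(\mathbf h_k-\mathbf h^*)$, the unconstrained scheme becomes

$$\mathbf h_{k+1}=\mathbf h_k-\lambda_ke_k\frac{\mathbf A_k\mathbf u_k}{\mathbf u_k^T\mathbf A_k\mathbf u_k},\qquad \rho_k=\frac{|e_k|}{\|\mathbf u_k\|}.\tag{3}$$

Whatever the metric, it follows that

$$e_{k+1}=(1-\lambda_k)e_k+(\mathbf u_{k+1}-\mathbf u_k)^T(\mathbf h_{k+1}-\mathbf h^*).\tag{4}$$

### 2.2. Families and Rules

A *family* is a linear space $\mathcal L$ of real symmetric matrices containing $\mathbf I$. Any such space containing a positive definite matrix takes this form after a change of coordinates. A metric sequence is *in* $\mathcal L$ if $\mathbf A_k\in\mathcal L$ for all $k$.

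A *rule* chooses $\mathbf G_k$ deterministically from the data up to time $k$. It is *predictable* if it uses only the data before time $k$. A rule has *bounded spread* if one bound holds at all times on all problems.

## 3. Planar Rank and Two Metric Designs

### 3.1. The Planar Rank

For a two-dimensional subspace $U\subset\mathbb R^N$, let $\mathcal L|_U$ be the space of quadratic forms $\mathbf u\mapsto\mathbf u^T\mathbf A\mathbf u$ on $U$, where $\mathbf A\in\mathcal L$. The *planar rank* of $\mathcal L$ is

$$\nu:=\min_U\dim\mathcal L|_U\in\{1,2,3\}.$$

Let $Q(\mathbf p)$ be the Frobenius-orthogonal projection of $\mathbf p\mathbf p^T$ onto $\mathcal L$. Then $\|Q(\mathbf p)\|_F\le\|\mathbf p\|^2$, and $\langle Q(\mathbf p),\mathbf B\rangle_F=\mathbf p^T\mathbf B\mathbf p$ for $\mathbf B\in\mathcal L$. Define also

$$\sigma:=\min_{\mathbf p,\mathbf q\ \text{orthonormal}}\ \max_{\mathbf B\in\mathcal L,\ \|\mathbf B\|\le1}\mathbf p^T\mathbf B\mathbf q\ \in[0,1].\tag{5}$$

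**Lemma 1.** *(a) $\nu=1$ if and only if some nonzero $\mathbf z\in\mathbb C^N$ satisfies $\mathbf z^T\mathbf A\mathbf z=0$ (without conjugation) for all $\mathbf A\in\mathcal L$. In particular, $\nu=1$ if $\dim\mathcal L<N$.*

*(b) If $\nu\ge2$, then for each integer $j\ge1$ there is $\theta_j>0$ with the following property. Every compact connected set $C\subset\{\mathbf p:\|\mathbf p\|\le2^j\}$ with $\operatorname{diam}_F Q(C)\le2\theta_j$ has diameter at most $1/j$.*

*(c) The following are equivalent: $\nu=3$; $\sigma>0$; $Q(\mathbf x)=Q(\mathbf y)$ implies $\mathbf x=\pm\mathbf y$ (the phase retrieval property).*

*Proof.* See Appendix A. □

### 3.2. A Design for Convergence

The first rule splits the displacement $\mathbf h_k-\mathbf h_0$ among levels, each with its own matrix. A level changes its matrix only when this lowers a potential by a definite amount.

**Scheme 2** (*Hysteresis rule, for $\nu\ge2$*). Fix $\varepsilon\in(0,1)$. Put $w_0:=1-\varepsilon$ and $w_j:=2^{-j}\varepsilon$ for $j\ge1$. Level $j\ge0$ stores $\mathbf x^{(j)}\in\mathbb R^N$ and $\mathbf Y^{(j)}\in\mathcal L$, both initially zero. Write

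$$\mathbf A^{(j)}:=\mathbf I+4^{-j}\mathbf Y^{(j)},\qquad \mathbf p^{(j)}:=(\mathbf A^{(j)})^{-1}\mathbf x^{(j)}.$$

At time $k$, perform the following steps.

1. For each $1\le j\le k$ with $\|\mathbf p^{(j)}\|^2\le4^j/8$ and $\|Q(\mathbf p^{(j)})-\mathbf Y^{(j)}\|_F>\theta_j$, overwrite $\mathbf Y^{(j)}$ once by $Q(\mathbf p^{(j)})$. We call this a *switch*.
2. Set $\mathbf A_k:=\sum_{j\ge0}w_j\mathbf A^{(j)}$ and compute $\mathbf h_{k+1}$ by (1).
3. Set $\mathbf v_k:=\mathbf G_k(\mathbf h_k-\mathbf h_{k+1})$, and replace every $\mathbf x^{(j)}$ by $\mathbf x^{(j)}-\mathbf A^{(j)}\mathbf v_k$.

Levels that have never switched coincide with level 0, so each iteration is a finite computation. The rule uses only $\mathbf h_0,\dots,\mathbf h_k$ and is therefore predictable. Since $\|\mathbf A^{(j)}-\mathbf I\|\le1/8$ at all times, we have $\|\mathbf A_k-\mathbf I\|\le\varepsilon/8$.

### 3.3. A Design for Summable Residuals

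When $\rho_k>0$, define the cut $H_k:=\{\mathbf z:\mathbf n_k^T(\mathbf h_k-\mathbf z)\ge\rho_k\}$. It contains $\Omega$ if $k\ge K_0$. Let $s(C)\in C$ denote the Steiner point of a nonempty compact convex set (see Appendix E), and let $D_r$ be the closed ball of radius $r$ about $\mathbf h_0$.

**Scheme 3** (*Tilting rule, for $\nu=3$ and no constraint*). Fix $\varepsilon\in(0,\alpha/4]$ and put $\mathbf z_{-1}:=\mathbf h_0$. If $\rho_k=0$, set $\mathbf z_k:=\mathbf z_{k-1}$ and $\mathbf A_k:=\mathbf I$. Otherwise perform the following steps, initializing $r:=\rho_k$ and $C:=D_r$ on the first occasion.

1. Replace $C$ by $C\cap H_k$. While $C$ is empty, double $r$ and reset $C:=D_r\cap H_k$. Then set $\mathbf z_k:=s(C)$.
2. Let $\mathbf y_k$ be the component of $\mathbf h_k-\mathbf z_k$ orthogonal to $\mathbf n_k$. Choose $\mathbf B_k$ to maximize $\mathbf y_k^T\mathbf B\mathbf n_k$ over $\mathbf B\in\mathcal L$ with $\|\mathbf B\|\le1$, and set $\mathbf A_k:=\mathbf I+\varepsilon\mathbf B_k$.

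## 4. A Deterministic Analysis

### 4.1. Convergence without an Interior Point

**Theorem 1.** *Let $\nu=1$. There is an instance of Example 1, with $\Omega$ an affine subspace of codimension two, on which $(\mathbf h_k)$ fails to converge for every metric sequence in $\mathcal L$ and every step-size sequence in $[\alpha,2-\alpha]$.*

*Proof.* See Appendix B. □

**Theorem 2.** *Let $\nu\ge2$, and run Scheme 1 with the metrics of Scheme 2. Under Assumption 1, the following hold.*

*(a) Convergence. The iterates converge to a point $\widehat{\mathbf h}\in\mathfrak K$, and the metrics converge.*

*(b) Asymptotic optimality. We have $\sum_k\rho_k^2<\infty$. If $(\mathbf g_k)$ is bounded, then $\varphi_k(\mathbf h_k)\to0$. If in addition the $\varphi_k$ have a bounded sequence of subgradients at $\widehat{\mathbf h}$, then $\varphi_k(\widehat{\mathbf h})\to0$.*

*(c) Stability. If $K_0=0$, then $\|\mathbf h_k-\mathbf z\|_{\mathbf G_k}^2\le\|\mathbf h_0-\mathbf z\|^2/(1-\varepsilon)$ for all $k$ and all $\mathbf z\in\Omega$.*

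*Proof.* See Appendix C. □

### 4.2. Summability of the Residuals

The next theorem gives two situations in which square summability cannot be improved.

**Theorem 3.** *Let $\kappa\ge1$, and let $\delta_k\ge0$ satisfy $\sum_k\delta_k^2\le\alpha/(16\kappa)$.*

*(a) If $\nu\le2$, there is an instance of Example 1 with $\|\mathbf h_0-\mathbf h^*\|=1$ on which*

$$\rho_k+\rho_{k+1}\ge\delta_k/3\quad\text{for all }k,$$

*for every metric sequence in $\mathcal L$ of spread at most $\kappa$ and every step-size sequence in $[\alpha,2-\alpha]$.*

*(b) Fix the step sizes and a predictable rule of spread at most $\kappa$, in any family. There is an instance of Example 1 with $\|\mathbf h_0-\mathbf h^*\|=1$ on which $\rho_k\ge\delta_k/3$ for all $k$.*

*Proof.* See Appendix D. □

**Theorem 4.** *Let $\nu=3$ and $0<\varepsilon\le\alpha/4$.*

*(a) The unconstrained Scheme 1 with the metrics of Scheme 3 satisfies $\sum_k\rho_k<\infty$ and $\sum_k\|\mathbf h_{k+1}-\mathbf h_k\|<\infty$. If $K_0=0$, then*

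$$\sum_k\rho_k\le\frac{8(N+1)}{\alpha\varepsilon\sigma}\,d(\mathbf h_0,\Omega).\tag{6}$$

*(b) There is an instance of Example 1 with $d(\mathbf h_0,\Omega)=1$ on which every metric sequence in $\mathcal L$ with $\|\mathbf A_k-\mathbf I\|\le\varepsilon$ gives $\sum_k\rho_k\ge1/(5\varepsilon\sigma)$.*

*Proof.* See Appendix E. □

**Corollary 1** (*Trichotomy*). *(a) Some rule in $\mathcal L$ makes the iterates converge on every instance of Example 1 if and only if $\nu\ge2$. The least dimension of such a family is $N$.*

*(b) Some rule of bounded spread in $\mathcal L$ gives summable residuals on every instance of Example 1 if and only if $\nu=3$. The least dimension of such a family lies between $2N-O(\log N)$ and $2N-1$. It equals $2N-1$ when $N=2^m+1$ with $m\ge1$.*

*Proof.* The equivalences follow from Theorems 1–4, with a nonsummable $(\delta_k)$ in Theorem 3(a). The lower bound $N$ is Lemma 1(a). Wang and Xu [11, Section 5] show that phase retrieval on $\mathbb R^N$ needs at least $2N-O(\log N)$ quadratic forms, and $2N-1$ when $N=2^m+1$. Examples 2 and 4 below supply the upper bounds. □

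### 4.3. The Exact Minimax Residual

When only the spread is restricted, the best guarantee has a closed form.

**Theorem 5.** *Consider Example 1 with $\lambda_k=1$, and let $\kappa>1$. Then*

$$\min_{\text{rules of spread}\,\le\,\kappa}\ \ \sup_{\|\mathbf h_0-\mathbf h^*\|\le1,\ (\mathbf u_k)}\ \sum_k\rho_k=\sqrt{1+(N-1)\max\Big\{1,\frac{4\kappa}{(\kappa-1)^2}\Big\}}.\tag{7}$$

*Proof.* See Appendix F. □

*Remark 1 (On the lower bounds).* (a) The inputs in Theorems 1, 3(a), and 4(b) are fixed in advance. These bounds therefore hold even for a designer who knows $\mathbf h^*$ and all future inputs. Theorem 1 needs no bound on the spread.

(b) Taking $\delta_k$ proportional to $1/(\sqrt{k+2}\,\log(k+2))$ in Theorem 3 gives $\sum_k\rho_k^t=\infty$ for every $0<t<2$. Since $\|\mathbf h_{k+1}-\mathbf h_k\|\ge\alpha\rho_k$, the trajectory then has infinite length.

(c) The inputs are those of a general linear combiner. A tapped-delay-line realization is claimed only in Example 5.

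*Remark 2 (On the two rules).* The rules show that the obstructions in Theorems 1 and 3(a) are the only ones. They are not tuned for cost: the number of distinct levels in Scheme 2 may grow, and Scheme 3 stores past cuts. We do not claim that they satisfy the fluctuation inequality [2, Assumption 2(b)] or exact monotone approximation in a constant metric. The two bounds in Theorem 4 differ by a factor of order $N/\alpha$.

*Remark 3 (On Theorem 5).* The value (7) is finite for every $\kappa>1$, whereas Theorem 3 makes it infinite for NLMS. It equals $\sqrt N$ exactly when $\kappa\ge3+2\sqrt2$. The coordinate inputs of Appendix F force total error $\sqrt N$ on every deterministic online predictor. A spread of about $5.83$ thus suffices for a projection algorithm to be optimal among all of them.

## 5. Examples

**Example 2** (*Diagonal metrics*). For the diagonal family, the equations $z_i^2=0$ have no nonzero solution, while two coordinate vectors show that $\sigma=0$. Hence $\nu=2$. The same holds in any fixed orthonormal basis. This covers the families of PAF, of KPAF with a fixed basis, and of TDAF with the discrete cosine transform (DCT).

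Here Scheme 2 is fully explicit, with $Q(\mathbf p)=\operatorname{diag}(p_1^2,\dots,p_N^2)$ and $\theta_j=1/(8Nj^2)$. Indeed, an interval on which $t^2$ varies by at most $2\theta$ has length at most $\sqrt{8\theta}$.

**Example 3** (*Shared gains*). If two taps always share a gain, the family has dimension below $N$, so $\nu=1$. A Fourier-domain filter for real data, with equal gains at conjugate frequencies, uses symmetric circulant matrices. This family has dimension $\lfloor N/2\rfloor+1$, so $\nu=1$ for $N\ge3$. Thus some DCT-domain gain rule converges on every noiseless input, while no such Fourier-domain rule does.

**Example 4** (*Redundant transforms and full matrices*). Let $\mathcal L$ be spanned by $\mathbf f_i\mathbf f_i^T$, $1\le i\le M$, where $\sum_i\mathbf f_i\mathbf f_i^T=\mathbf I$. Then $\sigma=0$ exactly when the $\mathbf f_i$ can be split into two nonspanning sets [10]. Hence $\nu=3$ requires $M\ge2N-1$. It holds for $M=2N-1$ if every $N$ of the vectors are independent.

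The family of all symmetric matrices, used by LNAF/QNAF, has $\nu=3$ and $\sigma=1$. However, the LNAF/QNAF rules in [2, Section 3.2] are predictable. Theorem 3(b) applies to any predictable version of them whose spread is capped.

**Example 5** (*A delay-line input*). Let $N$ be even, and put

$$\mathbf q:=[1,\dots,1]^T/\sqrt N,\qquad \mathbf p:=[1,-1,\dots,1,-1]^T/\sqrt N.$$

The vector $\mathbf q$ belongs to the DCT-II basis, so $\mathbf p^T\mathbf A\mathbf q=0$ throughout that family. In Appendix D, take $\delta_k=\delta:=\sqrt{\alpha/(16\kappa K)}$ for $k<K$, and zero afterwards. The first $K$ inputs are then the delay-line vectors of the signal $(1+(-1)^k\delta)/\sqrt N$. On this signal, with $\mathbf h_0-\mathbf h^*=\mathbf p$, every DCT-domain filter of spread at most $\kappa$ has

$$\sum_{k<K}\rho_k\ge\frac{K-1}{24}\sqrt{\frac{\alpha}{\kappa K}}.$$

This is the order $\sqrt K$ that NLMS already guarantees by (2).

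## 6. Conclusion

The planar rank divides linear families of inverse metrics into three classes. In the first, the hyperplane condition of [2] cannot be weakened even to codimension two. In the second, it can be removed, but square summability remains optimal under bounded spread. In the third, a rule that uses the current subgradient gives the unconstrained method summable residuals and finite length. Both improvements need only arbitrarily small metric-fluctuations. Inexpensive rules with these properties, and a classification for delay-line inputs, remain to be found.

## Appendices

### A. Proof of Lemma 1

*Proof of (a).* Since $\mathbf I\in\mathcal L$, we have $\nu=1$ exactly when some orthonormal $\mathbf p,\mathbf q$ satisfy $\mathbf p^T\mathbf A\mathbf p=\mathbf q^T\mathbf A\mathbf q$ and $\mathbf p^T\mathbf A\mathbf q=0$ for all $\mathbf A\in\mathcal L$. These are the real and imaginary parts of $\mathbf z^T\mathbf A\mathbf z=0$ for $\mathbf z=\mathbf p+i\mathbf q$. Conversely, for a nonzero root $\mathbf z$, the equation with $\mathbf A=\mathbf I$ makes $\mathbf p,\mathbf q$ orthogonal and of equal length. Finally, fewer than $N$ homogeneous equations in $N$ complex unknowns have a nonzero solution, by the projective dimension theorem [12].

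*Proof of (b).* Extend $Q$ to a homogeneous quadratic map on $\mathbb C^N$. By (a), it vanishes only at the origin, so $\|Q(\mathbf z)\|_F\ge c\|\mathbf z\|^2$ for some $c>0$. Each fiber of $Q$ is thus a compact algebraic subset of $\mathbb C^N$, and hence finite [13].

If no $\theta_j$ existed, the ball would contain compact connected sets $C_n$ with $\operatorname{diam}C_n>1/j$ and $\operatorname{diam}_FQ(C_n)\to0$. A subsequence converges in the Hausdorff metric. Its limit is connected, has diameter at least $1/j$, and lies in one fiber. This is a contradiction.

*Proof of (c).* If $\dim\mathcal L|_U\le2$, then $\mathcal L|_U$ is spanned by the Euclidean form and at most one other form. Diagonalizing the latter gives orthonormal $\mathbf p,\mathbf q$ with $\mathbf p^T\mathbf A\mathbf q=0$ for all $\mathbf A\in\mathcal L$. Conversely, any nonzero pair with this property is orthogonal, and all forms are diagonal on its span. Thus $\nu\le2$, the existence of such a pair, and $\sigma=0$ are equivalent. The last equivalence follows from

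$$\mathbf x^T\mathbf A\mathbf x-\mathbf y^T\mathbf A\mathbf y=(\mathbf x+\mathbf y)^T\mathbf A(\mathbf x-\mathbf y).\qquad\square$$

### B. Proof of Theorem 1

Choose a plane $U$ with $\dim\mathcal L|_U=1$ and an orthonormal basis $\mathbf p,\mathbf q$ of $U$. Put

$$\mathbf h^*:=\mathbf h_0-\mathbf p,\qquad \mathbf u_k:=\mathbf q\cos t_k-\mathbf p\sin t_k,\qquad t_k:=\frac\alpha2\sum_{i=1}^k\frac1i.$$

Then $\Omega=\mathbf h^*+U^\perp$. Let $P_U$ be the orthogonal projection onto $U$, and put $\mathbf y_k:=P_U(\mathbf h_k-\mathbf h^*)$. Every form in $\mathcal L|_U$ is a multiple of the Euclidean form, so $P_U\mathbf A_k\mathbf u_k=(\mathbf u_k^T\mathbf A_k\mathbf u_k)\mathbf u_k$. The metric therefore cancels when (3) is projected:

$$\mathbf y_{k+1}=\mathbf y_k-\lambda_ke_k\mathbf u_k,\qquad e_k=\mathbf u_k^T\mathbf y_k.$$

It follows that $\|\mathbf y_{k+1}\|^2=\|\mathbf y_k\|^2-\lambda_k(2-\lambda_k)e_k^2\le1$. By (4),

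$$|e_{k+1}|\le(1-\alpha)|e_k|+\frac{\alpha}{2(k+1)},\qquad e_0=0.$$

Minkowski's inequality, applied to partial sums, gives $\sum_ke_k^2\le\pi^2/24<1/2$. Hence $e_k\to0$, while $\|\mathbf y_k\|^2\ge1/2$ for all $k$.

Suppose that $\mathbf y_k\to\mathbf y$. Then $\mathbf u_k^T\mathbf y\to0$. Since $t_k\to\infty$ with vanishing increments, every unit vector of $U$ is a cluster point of $(\mathbf u_k)$. Thus $\mathbf y=\mathbf 0$, a contradiction. □

### C. Proof of Theorem 2

*Step 1: A potential.* Step 3 of Scheme 2 preserves the identity $\mathbf h_k-\mathbf h_0=\sum_{j\ge0}w_j\mathbf x^{(j)}$. Fix $\mathbf z\in\Omega$. Put $\tilde{\mathbf x}^{(0)}:=\mathbf x^{(0)}+(\mathbf h_0-\mathbf z)/w_0$ and $\tilde{\mathbf x}^{(j)}:=\mathbf x^{(j)}$ for $j\ge1$, so that $\sum_jw_j\tilde{\mathbf x}^{(j)}=\mathbf h_k-\mathbf z$. Define

$$\Psi:=\sum_{j\ge0}w_j\Big[(\tilde{\mathbf x}^{(j)})^T(\mathbf A^{(j)})^{-1}\tilde{\mathbf x}^{(j)}+\tfrac12\,4^{-j}\|\mathbf Y^{(j)}\|_F^2\Big].$$

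This is finite and nonnegative at all times. The update of the $\mathbf x^{(j)}$ changes $\Psi$ by exactly

$$-2\mathbf v_k^T(\mathbf h_k-\mathbf z)+\mathbf v_k^T\mathbf A_k\mathbf v_k=\|\mathbf h_{k+1}-\mathbf z\|_{\mathbf G_k}^2-\|\mathbf h_k-\mathbf z\|_{\mathbf G_k}^2.\tag{C.1}$$

*Step 2: A switch lowers the potential.* Consider a switch at level $j\ge1$, and drop the superscripts. Let $\mathbf Y':=Q(\mathbf p)$, $\mathbf D:=4^{-j}(\mathbf Y'-\mathbf Y)\in\mathcal L$, and $\mathbf A':=\mathbf A+\mathbf D$. The resolvent identity, used twice, gives

$$\mathbf x^T(\mathbf A')^{-1}\mathbf x-\mathbf x^T\mathbf A^{-1}\mathbf x=-\mathbf p^T\mathbf D\mathbf p+(\mathbf D\mathbf p)^T(\mathbf A')^{-1}\mathbf D\mathbf p.$$

Since $\|(\mathbf A')^{-1}\|\le2$ and $\|\mathbf p\|^2\le4^j/8$, the right side is at most

$$4^{-j}\Big[-\langle\mathbf Y',\mathbf Y'-\mathbf Y\rangle_F+\tfrac14\|\mathbf Y'-\mathbf Y\|_F^2\Big].$$

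Adding $\frac12 4^{-j}(\|\mathbf Y'\|_F^2-\|\mathbf Y\|_F^2)$ yields $-4^{-j-1}\|\mathbf Y'-\mathbf Y\|_F^2$. The switch therefore lowers $\Psi$ by at least $w_j4^{-j-1}\theta_j^2$.

*Step 3: Consequences of monotonicity.* By (2), (C.1), and Step 2, $\Psi$ is nonincreasing from time $K_0$ on. Let $\Psi^*$ be its value at that time. The total decrease is at most $\Psi^*$. Hence $\sum_k\rho_k^2<\infty$, $\mathbf v_k\to\mathbf 0$, and each level switches finitely often. Each $\mathbf A^{(j)}$ is thus eventually constant, and $\mathbf A_k$ converges by dominated convergence. So does $\mathbf G_k$.

For $j\ge1$ and $k\ge K_0$, we also have

$$\|\mathbf p^{(j)}\|^2\le2(\mathbf x^{(j)})^T(\mathbf A^{(j)})^{-1}\mathbf x^{(j)}\le2^{j+1}\Psi^*/\varepsilon.$$

There is therefore $J\ge1$ such that the test $\|\mathbf p^{(j)}\|^2\le4^j/8$ is passed for all $j\ge J$ and $k\ge K_0$.

*Step 4: Convergence of level 0.* A subscript $k$ now denotes the value at the start of time $k$. Fix $j\ge J$. For all large $k$, level $j$ does not switch, so

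$$\|Q(\mathbf p_k^{(j)})-\mathbf Y^{(j)}\|_F\le\theta_j,\qquad \mathbf p^{(j)}_{k+1}-\mathbf p^{(j)}_k=-\mathbf v_k=\mathbf x^{(0)}_{k+1}-\mathbf x^{(0)}_k,$$

with $\mathbf Y^{(j)}$ fixed. A bounded sequence with vanishing increments has a compact connected cluster set (Ostrowski's theorem; see [4, Corollary 2.7]). By Lemma 1(b), the cluster set of $(\mathbf p_k^{(j)})_k$ has diameter at most $1/j$.

The sequence $(\mathbf x_k^{(0)})$ is eventually a translate of $(\mathbf p_k^{(j)})$. It is therefore bounded, and its cluster set has diameter at most $1/j$. Since $j\ge J$ is arbitrary, $(\mathbf x_k^{(0)})$ converges.

*Proof of (a).* For each $j$, the vector $\mathbf x_k^{(j)}-\mathbf A^{(j)}\mathbf x_k^{(0)}$ is eventually constant, so $(\mathbf x_k^{(j)})_k$ converges. By the Cauchy–Schwarz inequality, uniformly in $k\ge K_0$,

$$\Big\|\sum_{j>m}w_j\mathbf x_k^{(j)}\Big\|^2\le\Big(\sum_{j>m}w_j\Big)\sum_{j\ge1}w_j\|\mathbf x_k^{(j)}\|^2\le2^{1-m}\Psi^*.$$

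Hence $\mathbf h_k=\mathbf h_0+\sum_jw_j\mathbf x_k^{(j)}$ converges. Its limit lies in the closed set $\mathfrak K$.

*Proof of (b).* Square summability was shown in Step 3. For $k\ge K_0$, we have $\varphi_k(\mathbf h_k)=\rho_k\|\mathbf g_k\|$. For any subgradient $\widehat{\mathbf g}_k$ at $\widehat{\mathbf h}$, we have $0\le\varphi_k(\widehat{\mathbf h})\le\varphi_k(\mathbf h_k)+\|\widehat{\mathbf g}_k\|\,\|\mathbf h_k-\widehat{\mathbf h}\|$. Both limits follow.

*Proof of (c).* At step 2 of time $k$, every $\mathbf y$ satisfies

$$2\mathbf y^T(\mathbf h_k-\mathbf z)-\mathbf y^T\mathbf A_k\mathbf y=\sum_jw_j\big(2\mathbf y^T\tilde{\mathbf x}^{(j)}-\mathbf y^T\mathbf A^{(j)}\mathbf y\big)\le\Psi.$$

Maximizing over $\mathbf y$ gives $\|\mathbf h_k-\mathbf z\|_{\mathbf G_k}^2\le\Psi$. If $K_0=0$, then $\Psi$ never exceeds its initial value $\|\mathbf h_0-\mathbf z\|^2/w_0$. □

### D. Proof of Theorem 3

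*Proof of (a).* By Lemma 1(c), there are orthonormal $\mathbf p,\mathbf q$ with $\mathbf p^T\mathbf A\mathbf q=0$ for all $\mathbf A\in\mathcal L$. Take

$$\mathbf h^*:=\mathbf h_0-\mathbf p,\qquad\mathbf u_k:=\mathbf q+(-1)^k\delta_k\mathbf p,\tag{D.1}$$

and put $b_k:=\mathbf p^T(\mathbf h_k-\mathbf h^*)$. Then $b_0=1$ and $e_0=\delta_0$. Equations (4) and (3) give, respectively,

$$e_{k+1}=(1-\lambda_k)e_k-(-1)^k(\delta_k+\delta_{k+1})b_{k+1},\tag{D.2}$$

$$|b_{k+1}-b_k|\le2\kappa\delta_k|e_k|.\tag{D.3}$$

Let $\Delta^2:=\sum_k\delta_k^2$. We show by induction that $|b_k-1|\le1/2$. Suppose this holds up to index $k$, and put $E:=(\sum_{i\le k}e_i^2)^{1/2}$. By (D.2) and Minkowski's inequality, $E\le\Delta+(1-\alpha)E+3\Delta$, so $E\le4\Delta/\alpha$. By (D.3),

$$|b_{k+1}-1|\le2\kappa\Delta E\le8\kappa\Delta^2/\alpha\le1/2.$$

Now (D.2) gives $|e_k|+|e_{k+1}|\ge\delta_k/2$ for all $k$. The claim follows because every input has norm at most $3/2$.

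*Proof of (b).* Fix $\mathbf h^*$ at unit distance from $\mathbf h_0$, and put $\mathbf x_k:=\mathbf h_k-\mathbf h^*$. We construct the inputs recursively. The matrix $\mathbf A_k$ is determined before $\mathbf u_k$ is chosen. Put $\mathbf p:=\mathbf x_k/\|\mathbf x_k\|$, and choose a unit vector $\mathbf q\perp\mathbf p$ whose sign makes $\mathbf p^T\mathbf A_k\mathbf q\le0$. For $\mathbf u_k:=\mathbf q+\delta_k\mathbf p$, we have $e_k=\delta_k\|\mathbf x_k\|$, and (3) gives

$$\|\mathbf x_{k+1}\|\ge\mathbf p^T\mathbf x_{k+1}\ge(1-2\kappa\delta_k^2)\|\mathbf x_k\|.$$

Thus $\|\mathbf x_k\|\ge1-2\kappa\Delta^2\ge7/8$ for all $k$, and $\rho_k\ge\delta_k/3$. □

### E. Proof of Theorem 4

*Proof of (a).* We first bound the length of $(\mathbf z_k)$, following [5, Theorem 2.1]. Let $f_C$ be the support function of $C$. The Steiner point is

$$s(C):=N\int f_C(\boldsymbol\omega)\,\boldsymbol\omega\,d\boldsymbol\omega\in C,$$

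where $d\boldsymbol\omega$ is the uniform probability measure on the unit sphere. For $C'\subset C$, this gives $\|s(C)-s(C')\|\le N\int(f_C-f_{C'})$. Moreover, $\int f_{D_r}=r$ and $\int f_C\ge0$. The Steiner points of a nested sequence starting from $D_r$ therefore travel at most $Nr$, starting at $\mathbf h_0$. Allowing for a return to $\mathbf h_0$, each radius used in Scheme 3 contributes at most $(N+1)r$ to

$$L:=\sum_{k\ge0}\|\mathbf z_k-\mathbf z_{k-1}\|.$$

Let $d:=d(\mathbf h_0,\Omega)$. If $C$ is initialized or reset at a time $k\ge K_0$ with $r\ge d$, it meets $\Omega$ forever after. Only finitely many radii occur, so $L<\infty$. If $K_0=0$, the first radius is at most $d$ and the last is at most $2d$. The radii then sum to at most $4d$, and $L\le4(N+1)d$.

Now consider a step with $\rho_k>0$, and drop the index $k$ where possible. Put $\mathbf x:=\mathbf h_k-\mathbf z_k$ and $\mathbf x^+:=\mathbf h_{k+1}-\mathbf z_k$. Since $\mathbf z_k\in H_k$, we have $t:=\mathbf n^T\mathbf x\ge\rho$. Define

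$$a:=\mathbf n^T\mathbf A\mathbf n\in[\tfrac34,\tfrac54],\qquad \mathbf b:=\mathbf B\mathbf n-(\mathbf n^T\mathbf B\mathbf n)\mathbf n.$$

Then $\mathbf A\mathbf n=a\mathbf n+\varepsilon\mathbf b$, with $\mathbf b\perp\mathbf n$ and $\|\mathbf b\|\le1$. By (5), $\mathbf x^T\mathbf b=\mathbf y^T\mathbf B\mathbf n\ge\sigma\|\mathbf y\|$. Expanding (1) gives

$$\|\mathbf x\|^2-\|\mathbf x^+\|^2=\lambda\rho\Big[2t+\frac{2\varepsilon}{a}\mathbf x^T\mathbf b-\lambda\rho\Big(1+\frac{\varepsilon^2\|\mathbf b\|^2}{a^2}\Big)\Big].$$

Here $\varepsilon/a\le\alpha/3$ and $\lambda(1+\alpha^2/9)\le2-\alpha/2$. The bracket is thus at least $\alpha t/2+\varepsilon\sigma\|\mathbf y\|\ge\varepsilon\sigma\|\mathbf x\|$. Dividing by $\|\mathbf x\|+\|\mathbf x^+\|\le2\|\mathbf x\|$ and using the triangle inequality, we obtain

$$\|\mathbf h_{k+1}-\mathbf z_k\|\le\|\mathbf h_k-\mathbf z_{k-1}\|+\|\mathbf z_k-\mathbf z_{k-1}\|-\tfrac12\alpha\varepsilon\sigma\rho_k.$$

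This also holds when $\rho_k=0$. Summation gives $\sum_k\rho_k\le2L/(\alpha\varepsilon\sigma)$, which proves summability and (6). Finite length follows from $\|\mathbf h_{k+1}-\mathbf h_k\|\le4\rho_k$.

*Proof of (b).* Let $\mathbf p,\mathbf q$ attain the minimum in (5), so that $|\mathbf p^T\mathbf A_k\mathbf q|\le\varepsilon\sigma$. Use (D.1) with a constant $\delta_k=\delta>0$. Equation (D.2) still holds, and (3) gives $|b_{k+1}-b_k|\le(4\varepsilon\sigma+6\delta)|e_k|$. If $\sum_k|e_k|=\infty$, there is nothing to prove. Otherwise (D.2) forces $b_k\to0$. Since $b_0=1$,

$$\sum_k\rho_k\ge\frac{1}{(4\varepsilon\sigma+6\delta)\sqrt{1+\delta^2}}.$$

This is at least $1/(5\varepsilon\sigma)$ for small $\delta$. □

### F. Proof of Theorem 5

We may take $\mathbf h_0=\mathbf 0$ and unit inputs. Put

$$\tau:=\frac{\kappa-1}{2\sqrt\kappa},\qquad c:=\max\{1,1/\tau\},\qquad V:=\sqrt{1+(N-1)c^2}.$$

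*The available steps.* Equation (3) reads $\mathbf h_{k+1}=\mathbf h_k-e_k(\mathbf u_k+\mathbf b_k)$ with $\mathbf b_k\perp\mathbf u_k$. The Kantorovich inequality [14] states that $\|\mathbf A\mathbf u\|^2/(\mathbf u^T\mathbf A\mathbf u)^2\le(\kappa+1)^2/(4\kappa)$ for unit $\mathbf u$ and spread at most $\kappa$. Hence $\|\mathbf b_k\|\le\tau$.

Conversely, every $\mathbf b\perp\mathbf u_k$ with $0<t:=\|\mathbf b\|\le\tau$ is available. Let $\mathbf A_k$ act as

$$\begin{bmatrix}1&t\\ t&1+2t^2\end{bmatrix}$$

in the basis $(\mathbf u_k,\mathbf b/t)$, and as multiplication by $1+t^2$ on the orthogonal complement. Its extreme eigenvalues are $1+t^2\pm t\sqrt{1+t^2}$, so its spread is $(t+\sqrt{1+t^2})^2\le\kappa$.

*Upper bound.* Let $\mathbf z_k$ be the orthogonal projection of $\mathbf h^*$ onto $\operatorname{span}\{\mathbf u_0,\dots,\mathbf u_k\}$. It is computable from the data. Take $\mathbf b_0=\mathbf 0$, so that $\mathbf h_1=\mathbf z_0$ and $\rho_0=\|\mathbf z_0\|$.

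For $k\ge1$, write $\mathbf h_k-\mathbf z_k=e_k\mathbf u_k+\mathbf y$ with $\mathbf y\perp\mathbf u_k$, and choose $\mathbf b_k$ to minimize $\|\mathbf y-e_k\mathbf b_k\|$. Since $1/c\le\min\{1,\tau\}$,

$$\|\mathbf h_{k+1}-\mathbf z_k\|=\max\{0,\|\mathbf y\|-\tau\rho_k\}\le\|\mathbf h_k-\mathbf z_k\|-\rho_k/c.$$

Summation gives

$$\sum_k\rho_k\le\|\mathbf z_0\|+c\sum_{k\ge1}\|\mathbf z_k-\mathbf z_{k-1}\|.$$

The vector $\mathbf z_0$ and the increments are mutually orthogonal, and their squared norms sum to at most 1. At most $N-1$ increments are nonzero. The Cauchy–Schwarz inequality now bounds the right side by $V$.

*Lower bound.* Fix a rule. Put $\beta_1:=1/V$ and $\beta_i:=c/V$ for $2\le i\le N$, so that $\sum_i\beta_i^2=1$. We use $N$ stages. In stage $i$, all inputs lie in the span $E_i$ of the first $i$ coordinate vectors.

At the start of stage $i$, the data do not depend on the $i$th coordinate of $\mathbf h^*$. Fix this coordinate as $\pm\beta_i$, with the sign chosen so that the current error in that coordinate has magnitude at least $\beta_i$.

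If $i=1$ or $c=1$, present the $i$th coordinate vector. The residual is at least $\beta_i$.

Otherwise fix a small $\phi>0$, and let $\mathbf y_k$ be the projection of $\mathbf h_k-\mathbf h^*$ onto $E_i$. Repeatedly present a unit vector $\mathbf u_k\in E_i$ with $\mathbf u_k^T\mathbf y_k=\|\mathbf y_k\|\sin\phi$. This is possible because $\dim E_i\ge2$. Then

$$\rho_k=\|\mathbf y_k\|\sin\phi,\qquad\|\mathbf y_{k+1}\|\ge(\cos\phi-\tau\sin\phi)\|\mathbf y_k\|.$$

The residuals of the stage thus dominate the initial terms of a geometric series with sum

$$\frac{\beta_i\sin\phi}{1-\cos\phi+\tau\sin\phi},$$

which tends to $\beta_i/\tau=c\beta_i$ as $\phi\to0$. Taking $\phi$ small and each stage long but finite, we find that the supremum in (7) is at least $\beta_1+c\sum_{i\ge2}\beta_i=V$. □
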